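\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\one{{\mathbf 1}}
\def\boxrank{\operatorname{BoxRank}}

\title{Bandit Optimization Over Weighted Permutahedra\\ in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Position weights $f_1\le\dots\le f_n$ define a weighted permutahedron, the convex hull of all their rearrangements. In the associated bandit game, a player picks a permutation $\pi_t$ at each step and sees only its loss $\sum_i f_{\pi_t(i)}s_t(i)$. The vector $s_t$ is adversarial, and all permutations have loss in $[-1,1]$. For the standard weights $f_j=j$, Ailon, Hatano and Takimoto obtained regret $O(n^{3/2}\sqrt T)$ in time $O(n^3)$ per step.

We give an algorithm that, for all weights and all horizons, uses $O(n)$ worst-case time per step and $O(n)$ memory. Its regret is
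$$O\Big(n\sqrt{T\log(2+\min\{\kappa,\,T/n^2\})}\Big),$$
where $\kappa$ is the range of the weights divided by their smallest gap. For the standard weights, and also for reciprocal-rank and DCG weights, this is $O(n\sqrt{T\log n})$. We show that for such weights this rate is optimal up to a constant once $T$ exceeds a polynomial in $n$. The main tool is a potential that gives each item an interval of weights, and whose curvature is controlled by a tridiagonal matrix.
\end{abstract}

\section{Introduction}

Suppose that a system shows a ranked list of $n$ items to each of a sequence of users, and gets back one number measuring how the whole list fared. Each item has a hidden quality, which may change arbitrarily between users. Each position has a known weight. The loss of a list is the sum, over the items, of quality times weight. The system wants its total loss over $T$ steps to be close to that of the best fixed list, and the excess is its \emph{regret}.

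This is bandit linear optimization over a weighted permutahedron. When the weight of a position is its index, the polytope is the usual permutahedron. In information retrieval the weights are more often $1/j$, or $1/\log(1+j)$ as in discounted cumulative gain (DCG).

Known algorithms with low regret for this game compute permanents, sample from convex bodies, or work with dense covariance matrices. We show that the optimal regret can be reached in time proportional to that of writing down the list.

\section{Results, Techniques and Contribution}\label{sec:results}

Our main result, Theorem~\ref{thm:main}, strengthens the main theorem of Ailon, Hatano and Takimoto \cite{AHT} in three ways, under the same assumption on the losses. The time per step falls from $O(n^3)$ to $O(n)$. This bound is not amortized, hides no logarithms, and holds for every $T$. The regret falls from $O(n^{3/2}\sqrt T)$ to $O(n\sqrt{T\log n})$. Finally, the algorithm handles arbitrary position weights, a problem left open in \cite{AHT}.

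For comparison, CombBand \cite{CL} has regret $O(n\sqrt{T\log n})$ on the standard permutahedron, but needs matrix permanents. Exponential weights with John's exploration \cite{BCK} gives that regret for all weights, using a distribution over $n!$ actions. The algorithm of Hazan, Karnin and Meka \cite{HKM} has regret $\tilde O(n\sqrt T)$, at a cost estimated in \cite{AHT} as $\tilde O(n^4)$ per step. Recently Wei \cite{Wei} obtained regret $\tilde O(n\sqrt T)$ from a linear optimization oracle and an optimal design. That method uses a dense adaptive perturbation and resamples many actions per step. Our time bound is below even the $O(n\log n)$ of Ailon's full-information algorithm \cite{Ailon}.

Our second result, Theorem~\ref{thm:lower}, is a lower bound of $\Omega(n\sqrt{T\log n})$ for a class of weights that includes all those named above, at polynomially long horizons. So the rate $O(n\sqrt T)$ asked for in \cite{AHT} is unattainable.\footnote{Theorem 4 of \cite{AHT}, given there with a proof sketch, states regret $O(n\sqrt T)$ when $\|s_t\|_1\le1/n$. Theorem~\ref{thm:lower} contradicts that statement. Indeed, if $\sum_is(i)=0$, then $\max_\pi\sum_i\pi(i)s(i)=\frac12\sum_{i<l}|s(i)-s(l)|\ge\frac n4\|s\|_1$, so our hard instances satisfy this restriction after division by $4$.} We do not claim optimal regret for all weights. For example, for $0/1$ weights with $m$ ones, Bacchiocchi, Cesari and Colomboni \cite{BCC} obtain the smaller regret $O\big(\sqrt{nT\log\binom nm}\big)$ in polynomial time, together with a high-probability guarantee.

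The algorithm describes the polytope by $n-1$ separable convex constraints and keeps a price for each. Given the prices, every item chooses an interval on its own. The midpoints give the mean action, and the lengths say how far each item may be perturbed. The prices are never optimized exactly. They take one Newton-like step per batch, and the resulting drop in potential pays for their inaccuracy. The main work is to bound the curvature of the potential by a sparse quadratic form (Lemma~\ref{lem:smooth}), and to build a feasible perturbation matched to that form (Lemma~\ref{lem:explore}).

Several ingredients come from earlier work. Exploring a region determined by a barrier, and following the barrier by single Newton steps, are ideas of Abernethy, Hazan and Rakhlin \cite{AHR}. Perturbing all coordinates at once is how \cite{BCK} treats the hypercube. The constraints use the pinball loss of quantile regression \cite{KB}. Rescaling in place of projection appears in \cite{Mha}. Our rounding is the classical transfer argument for majorization \cite{MOA}, and interleaving copies to absorb a delay is from \cite{WO}. The lower bound repeats a hypercube argument in the style of \cite{DHK} at many scales, with shared noise as in \cite{CHK}.

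\section{Definitions and Problem Statement}

Let $n\ge2$ and let $f_1\le\dots\le f_n$ be weights, not all equal. (For decreasing weights, reverse the positions.) At step $t$ the adversary picks $s_t\in\R^n$ such that $|\sum_if_{\pi(i)}s_t(i)|\le1$ for all $\pi\in S_n$. It may use the past, but not the player's current coins. The player picks $\pi_t$ and observes $\ell_t=\sum_if_{\pi_t(i)}s_t(i)$.

Write $\bar y$ for the average coordinate of a vector $y$. Put $a_j=f_j-\bar f$, $a_\pi=(a_{\pi(1)},\dots,a_{\pi(n)})$ and $P=\operatorname{conv}\{a_\pi:\pi\in S_n\}$. Then $\ell_t$ equals $a_{\pi_t}\cdot s_t$ plus an offset that does not depend on $\pi_t$. From now on $s_t$ stands for $s_t-\bar s_t\one$, which leaves this description unchanged. The linear function $y\mapsto y\cdot s_t$ varies by at most $2$ on $P$, and $0\in P$. The regret is
$$\max_{\pi\in S_n}\E\sum_{t=1}^T(a_{\pi_t}-a_\pi)\cdot s_t .$$
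For a loss sequence fixed in advance, this is the expected regret against the best permutation in hindsight.

The index $k$ always ranges over $1,\dots,n-1$. Define
$$A_k=\sum_{j>k}a_j,\qquad A=\max_kA_k,\qquad d=\min_k(a_{k+1}-a_k),\qquad \kappa=\frac{a_n-a_1}d,$$
with $\kappa=\infty$ if $d=0$, and let $L=\ln(2+\min\{\kappa,T/n^2\})$. We have $\kappa\ge n-1$, with equality for the standard weights. The sequence $0,A_1,\dots,A_{n-1},0$ is concave, and $A_k=\frac1n\sum_{l\le k<j}(a_j-a_l)$. Hence
\begin{equation}\label{eq:A}
A_k\ge A\min\{k,n-k\}/n,\qquad A_k\ge d/2,\qquad A/d\le n\kappa\le2\kappa^2 .
\end{equation}
We use Rado's theorem (see \cite{MOA}): $y\in P$ if and only if $\sum_iy_i=0$ and $\sum_{i\in S}y_i\le A_k$ for all $k$ and all sets $S$ of size $n-k$.

Running time counts real arithmetic operations, comparisons, square roots and uniform random draws. The letter $C$ denotes universal constants, which we do not optimize. Throughout, $U$ is uniform on $[-1,1]$.

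\section{Algorithm $\boxrank$ and its Guarantee}

Set $\gamma=n\sqrt{L/T}$, $\eta=c_0\gamma/n$ and $\varepsilon=1/4000$, where $c_0$ is a small universal constant. If $\gamma>1/2$, every strategy has regret at most $2T\le4n\sqrt{LT}$, and we play a fixed permutation. So assume $\gamma\le1/2$. Then $1/\gamma\le1/(2\gamma^2)\le T/n^2$.

\paragraph{Thresholds.}
Let $\rho=\max\{\gamma A/(2n),\,d/4\}$. Fix $\theta_1<\dots<\theta_{n-1}$ such that
\begin{equation}\label{eq:theta}
\sum_j\Pr[(1-\gamma)a_j+\rho U\le\theta_k]=k .
\end{equation}
If $d>0$, these $n$ random variables have total density at most $(1+4\rho/d)/(2\rho)\le4/d$. So in all cases $\theta_{k+1}-\theta_k\ge d/4$. Define the nonnegative convex functions
$$h_k(y)=(y-\theta_k)_+-\tfrac{n-k}n(y-\theta_k).$$
If $|S|=n-k$, then $\sum_ih_k(y_i)\ge\sum_i(1_{i\in S}-\frac{n-k}n)(y_i-\theta_k)=\sum_{i\in S}(y_i-\bar y)$. By Rado's theorem, for $y\in\R^n$ and $\alpha>0$,
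\begin{equation}\label{eq:member}
\sum_ih_k(y_i)\le\alpha A_k\ \text{ for all }k\quad\Longrightarrow\quad y-\bar y\one\in\alpha P .
\end{equation}

\paragraph{The potential.}
A \emph{state} is a pair $(w,\lambda)\in\R^n\times\R^n$ in which all prices $\mu_k=\lambda_{k+1}-\lambda_k$ are positive and $\lambda_1<w_i<\lambda_n$ for all $i$. The function $\psi_\lambda(y)=\bar\lambda y+\sum_k\mu_kh_k(y)$ depends linearly on $\lambda$. It is piecewise linear in $y$, with successive slopes $\lambda_1,\dots,\lambda_n$. Put
$$J_i(x,r)=w_ix-\E\psi_\lambda(x+rU)+\ln r,\qquad \beta(\mu)=\ln(d+1/\mu)-\gamma\ln\mu,$$
$$\Phi(w,\lambda)=\sum_i\sup_{x\in\R,\,r>0}J_i(x,r)+\sum_k\big(\mu_kA_k+\beta(\mu_k)\big).$$
We show in Section~\ref{sec:smooth} that $J_i$ has a unique maximizer $(x_i,r_i)$. Define
\begin{align*}
z(\mu)&=-\beta'(\mu)=\frac1\mu\Big(\gamma+\frac1{1+d\mu}\Big),\\
c_{ik}&=\E h_k(x_i+r_iU)-h_k(x_i)=\frac{(r_i-|x_i-\theta_k|)_+^2}{4r_i},\\
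Z_k&=z(\mu_k)+\sum_ic_{ik},\qquad M_k=Z_k+\sum_ih_k(x_i).
\end{align*}
Here $Z_k$ is the room reserved for exploration in constraint $k$. Note that $\mu_kZ_k\ge\gamma$. Define $g\in\R^n$, which plays the role of the gradient in $\lambda$, by
$$g\cdot v=-\bar v\sum_ix_i+\sum_k(v_{k+1}-v_k)(A_k-M_k).$$

\paragraph{The local norm.}
Let $j(i)=1+|\{k:\theta_k<x_i\}|$, and for $u,v\in\R^n$ let
$$Q(u,v)=\sum_ir_i^2(u_i-v_{j(i)})^2+\sum_k\frac{Z_k}{\mu_k}(v_{k+1}-v_k)^2 .$$
Then $Q(0,v)=v\cdot Hv$ for a positive definite tridiagonal matrix $H$. Let $D=(g\cdot H^{-1}g)^{1/2}$. Let $\Lambda u$ be the minimizer of $Q(u,\cdot)$, and put $N(u)=Q(u,\Lambda u)^{1/2}$. The map $\Lambda$ is linear, $\Lambda\one=\one$, $N$ is a Euclidean seminorm, and
\begin{equation}\label{eq:pyth}
Q(u,\Lambda u+v)=N(u)^2+Q(0,v),\qquad |g\cdot v|\le D\,Q(0,v)^{1/2}.
\end{equation}

\paragraph{The exploration procedure.}
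Split the items into \emph{blocks} $B_1,B_2,\dots$ as follows. The \emph{anchor} $i_b$ is a remaining item of smallest $w$. The block $B_b$ consists of all remaining $i$ with $w_i\le w_{i_b}+1/(40r_{i_b})$.

\emph{Link} $b$ joins $i_b$ to $i_{b+1}$ and has length $\Delta_b=w_{i_{b+1}}-w_{i_b}$. It \emph{crosses} $k$ if $x_{i_b}\le\theta_k<x_{i_{b+1}}$. It is \emph{thin} if it crosses some $k$ with $Z_k<1/(1000\Delta_b)$. In that case let $k_b$ be a crossed index of smallest $Z_k$. Put
$$(p_b,q_b)=\begin{cases}(\varepsilon Z_{k_b},\ \varepsilon/\mu_{k_b})&\text{if link $b$ is thin,}\\ (\varepsilon/\Delta_b,\ \varepsilon/\Delta_b)&\text{otherwise.}\end{cases}$$

Make the following draws independently. For each link, draw $\varphi_b\in\{p_b,-q_b\}$ with mean zero, so that $\E\varphi_b^2=p_bq_b$. For each block, let $(\sigma_i)_{i\in B_b}$ be a uniformly random arrangement of $\lfloor|B_b|/2\rfloor$ entries $+1$, as many entries $-1$, and one $0$ if $|B_b|$ is odd. With $e_i$ the unit vectors, set
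\begin{equation}\label{eq:play}
\xi=\sum_b\varepsilon r_{i_b}\sum_{i\in B_b}\sigma_ie_i+\sum_b\varphi_b(e_{i_{b+1}}-e_{i_b}),\qquad y=(1-5D)(x+\xi-\bar x\one).
\end{equation}
Given the observed loss $\ell_t$, let $\tilde\ell=\ell_t/(1-5D)$. Define the estimate $\tilde s_t$ by $\tilde s_t(i_1)=0$ and
\begin{equation}\label{eq:est}
\tilde s_t(i_{b+1})-\tilde s_t(i_b)=\frac{\tilde\ell\varphi_b}{p_bq_b},\qquad
\tilde s_t(i)-\tilde s_t(i_b)=\frac{\tilde\ell(\sigma_i-\sigma_{i_b})}{\varepsilon\chi_br_{i_b}}\quad(i\in B_b\setminus\{i_b\}),
\end{equation}
where $\chi_b=2\lfloor|B_b|/2\rfloor/(|B_b|-1)\ge1$.

\begin{algorithm}[t]
\caption{$\boxrank$ (one copy)}\label{alg:main}
\begin{algorithmic}[1]
\STATE start from the state $(0,\lambda^0)$ with $\bar\lambda^0=0$ and prices $\mu_k=1/A_k$
\FOR{each batch of $m=\lceil\sqrt n\rceil$ steps ($m$ may be smaller in the last batch)}
\STATE compute $x,r,Z,g,H,D$, the blocks and the links
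\IF{$D>1/10$}
\STATE play any permutation throughout the batch, and set $u=0$
\ELSE
\STATE at each step $t$, draw a fresh $y$ by (\ref{eq:play}), play $\pi_t$ with $\E[a_{\pi_t}\mid\sigma,\varphi]=y$, and form $\tilde s_t$ by (\ref{eq:est})
\STATE set $u=-\eta\sum_t\tilde s_t$, summing over the batch
\ENDIF
\STATE set $v=\Lambda u-30\eta mH^{-1}g/D$ (omit the last term if $D=0$)
\STATE replace $(w,\lambda)$ by $(w+u,\lambda+v)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip
The player runs two copies of Algorithm~\ref{alg:main} on alternate batches. Each copy performs its update and prepares its next batch while the other is playing.

\begin{thm}\label{thm:main}
For all weights and all $T$, the regret of $\boxrank$ is
$$O\Big(n\sqrt{T\ln(2+\min\{\kappa,T/n^2\})}\Big).$$
After $O(n\log^2n)$ preprocessing, it uses $O(n)$ time at every step and $O(n)$ memory. The implied constants are universal.
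\end{thm}

The proof rests on four lemmas, proved in Sections~\ref{sec:smooth}--\ref{sec:time}.

\begin{lem}\label{lem:smooth}
If $(w,\lambda)$ is a state and $Q(u,v)\le\gamma/500$, then $(w+u,\lambda+v)$ is a state, and
$$\Phi(w+u,\lambda+v)\le\Phi(w,\lambda)+x\cdot u+g\cdot v+32\,Q(u,v).$$
\end{lem}

\begin{lem}\label{lem:explore}
In a state with $D\le1/10$, the following hold, given the past and $s_t$.
\begin{enumerate}
\item[(i)] $|x\cdot s_t|\le4$ and $Q(s_t,0)\le64$.
\item[(ii)] The point $y$ of (\ref{eq:play}) always lies in $P$.
\item[(iii)] $\E\tilde s_t-s_t$ is a multiple of $\one$, $\E N(\tilde s_t)^2\le Cn$, and always $N(\tilde s_t)^2\le Cn/\gamma$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:range}
For every state and every $\pi$, $\ \Phi(0,\lambda^0)\le\Phi(w,\lambda)-(1-\gamma)w\cdot a_\pi+CnL$.
\end{lem}

\begin{lem}\label{lem:time}
Preparing a batch and updating the state take time $O(n\log^2n)$. Each step of a prepared batch takes time $O(n)$. The memory used is $O(n)$.
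\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Spread over $\lceil\sqrt n\rceil$ steps, the $O(n\log^2n)$ work of the waiting copy adds $O(n)$ per step. So Lemma~\ref{lem:time} gives the bounds on time and memory. Regret against a fixed $\pi$ adds over the two copies, so it suffices to analyze one.

Let $\Psi=\Phi(w,\lambda)-(1-\gamma)w\cdot a_\pi$. Fix a batch, condition on its past, and let $R=\sum_t(a_{\pi_t}-a_\pi)\cdot s_t$, summed over the batch. We claim that
\begin{equation}\label{eq:drift}
\E[\Psi_{\rm new}-\Psi]\le-\eta\E R+2\gamma\eta m+C\eta^2nm .
\end{equation}
By (\ref{eq:pyth}), Lemma~\ref{lem:explore}(iii) and $m\le2\sqrt n$,
$$Q(u,v)\le N(u)^2+900\eta^2m^2\le C\eta^2m^2n/\gamma\le Cc_0^2\gamma .$$
Choose $c_0$ so that this is at most $\gamma/500$. By Lemma~\ref{lem:smooth}, the update always produces a state, and
\begin{equation}\label{eq:step}
\Phi_{\rm new}-\Phi\le x\cdot u+g\cdot\Lambda u-30\eta mD+32N(u)^2+C\eta^2m^2 .
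\end{equation}
If $D>1/10$, then $u=0$ and $30mD\ge2m\ge R$, which proves (\ref{eq:drift}).

Now let $D\le1/10$. Since $g\cdot\one=-x\cdot\one$, adding a multiple of $\one$ to $u$ changes none of $x\cdot u+g\cdot\Lambda u$, $a_\pi\cdot u$ and $N(u)$. So we may treat $\tilde s_t$ as unbiased. By (\ref{eq:pyth}), $N(s_t)^2+Q(0,\Lambda s_t)=Q(s_t,0)\le64$. Hence $N(s_t)\le8$ and $|g\cdot\Lambda s_t|\le8D$. Martingale differences are orthogonal, so
$$\E N(u)^2\le2\eta^2\sum_t\E N(\tilde s_t-s_t)^2+2\eta^2(8m)^2\le C\eta^2nm .$$
The conditional mean of $a_{\pi_t}\cdot s_t$ is $(1-5D)\,x\cdot s_t\le x\cdot s_t+20D$. Therefore
$$\E[x\cdot u+g\cdot\Lambda u]\le-\eta\,\E\sum_ta_{\pi_t}\cdot s_t+28\eta mD .$$
The last term is absorbed by $-30\eta mD$ in (\ref{eq:step}). Finally,
$$-(1-\gamma)\E[u\cdot a_\pi]\le\eta\,\E\sum_ta_\pi\cdot s_t+2\gamma\eta m ,$$
and (\ref{eq:drift}) follows.

Sum (\ref{eq:drift}) over the batches and apply Lemma~\ref{lem:range}. The regret is at most $CnL/\eta+2\gamma T+C\eta nT=O(n\sqrt{LT})$.
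\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{sec:smooth}

Suppose that the prices are positive. The function $J_i$ is concave and continuously differentiable. If $\lambda_1<w_i<\lambda_n$, then $\psi_\lambda(y)-w_iy$ grows linearly in both directions, so $J_i$ attains its supremum. Otherwise the supremum is infinite, as one sees by taking $x=\pm2r$ and $r\to\infty$. At a maximizer, with $\vartheta_k=(\theta_k-x_i)/r_i$, the first-order conditions are
\begin{equation}\label{eq:foc}
w_i=\E\psi_\lambda'(x_i+r_iU),\qquad\sum_kr_i\mu_k(1-\vartheta_k^2)_+=4 .
\end{equation}
Since $(1-|\vartheta|)_+^2\le(1-|\vartheta|)_+\le(1-\vartheta^2)_+$, they imply
\begin{equation}\label{eq:basic}
\sum_k\mu_kc_{ik}\le1,\qquad|w_i-\lambda_{j(i)}|\le\frac12\sum_k\mu_k(1-|\vartheta_k|)_+\le\frac2{r_i}.
\end{equation}

Fix $i$, and change coordinates on the line so that $(x_i,r_i)=(0,1)$. This multiplies $w,\lambda,u,v$ by $r_i$ and preserves $\mu_kc_{ik}$. Write $c_k=c_{ik}$. For another point $(\tilde x,\tilde r)$, put
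$$\tilde Y=\tilde x+\tilde rU,\qquad\tau=\max\{|\tilde x|/2,|\tilde r-1|\},\qquad
\tilde c_k=\begin{cases}\E(\tilde Y-\theta_k)_+&\theta_k\ge0,\\ \E(\theta_k-\tilde Y)_+&\theta_k<0,\end{cases}$$
and let $W=J_i(0,1)-J_i(\tilde x,\tilde r)$. As a function of $(\tilde x,\tilde r)$, $\tilde c_k$ is convex and equals $c_k$ at $(0,1)$. Let $W_k\ge0$ be its excess over its tangent plane there. The gradient of $J_i$ vanishes at $(0,1)$, so
$$W=\sum_k\mu_kW_k+(\tilde r-1-\ln\tilde r).$$
A one-dimensional calculation, given in Appendix~\ref{sec:app}, shows that
\begin{equation}\label{eq:oned}
W\ge\frac{\tau^2}{2(1+\tau)},\qquad|\tilde c_k-c_k|\le3W_k+2\sqrt{W_kc_k}+2\tau c_k .
\end{equation}
The first inequality gives uniqueness of the maximizer, and also $\tau\le2W+\sqrt{2W}$.

We record one more consequence for later. If $(\tilde x,\tilde r)$ maximizes $J_l$ and $|w_l-w_i|\le1/40$, then $W\le|\tilde x|/40\le\tau/20$, and so $\tau\le1/8$. In the original coordinates,
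\begin{equation}\label{eq:stable}
|w_l-w_i|\le\frac1{40r_i}\quad\Longrightarrow\quad|x_l-x_i|\le\frac{r_i}4,\quad|r_l-r_i|\le\frac{r_i}8 .
\end{equation}

Return to the normalized coordinates, and put
$$\alpha=u_i-v_{j(i)},\qquad\delta_k=\frac{v_{k+1}-v_k}{\mu_k},\qquad Q_i=\alpha^2+\sum_k\delta_k^2\mu_kc_k .$$
Since $Q(u,v)\le\gamma/500$ and $\mu_kZ_k\ge\gamma$, we have $|\alpha|,|\delta_k|\le1/22$. In particular the new prices are positive. The new objective at $(\tilde x,\tilde r)$ equals
$$J_i(0,1)+\big(u_ix_i-\E\psi_v(x_i+r_iU)\big)+X-W,\qquad X=\alpha\tilde x-\sum_k\delta_k\mu_k(\tilde c_k-c_k).$$
By (\ref{eq:basic}) and Cauchy--Schwarz, both $|\alpha|$ and $\sum_k|\delta_k|\mu_kc_k$ are at most $\min\{1/22,\sqrt{Q_i}\}$. So (\ref{eq:oned}) gives
$$X\le4\tau\min\{\tfrac1{22},\sqrt{Q_i}\}+\tfrac3{22}W+2\sqrt{Q_iW}\le\tfrac12W+8\sqrt{Q_iW}\le W+32Q_i .$$
Thus $\sup J_i$ increases by at most $u_ix_i-\E\psi_v(x_i+r_iU)+32Q_i$. Every supremum stays finite, so the new pair is a state.

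Finally, $\beta''(\mu)\le2z(\mu)/\mu$, and the decreasing function $z(\mu)/\mu$ grows by a factor of at most $8$ when $\mu$ is halved. Hence
$$\beta(\mu_k+\delta_k\mu_k)\le\beta(\mu_k)-\delta_k\mu_kz(\mu_k)+8\delta_k^2\mu_kz(\mu_k).$$
Add these bounds over $i$ and $k$, together with the changes in $\mu_kA_k$. The linear terms sum to $x\cdot u+g\cdot v$, and the quadratic terms to at most $32Q(u,v)$. \qed

\subsection{Proof of Lemma~\ref{lem:explore}}

\paragraph{Part (i).}
Let $h_k'$ be the left derivative. Apply (\ref{eq:pyth}) to the vector $v_j=1_{j>k}-\frac{n-k}n$, which has mean zero. This gives
$$|A_k-M_k|\le D\Big(\sum_ir_i^2h_k'(x_i)^2+Z_k/\mu_k\Big)^{1/2}.$$
Convexity and nonnegativity give $\E h_k(x_i+r_iU)\ge\E(h_k'(x_i)r_iU)_+=r_i|h_k'(x_i)|/4$. So the sum over $i$ is at most $16M_k^2$. Also $Z_k\le M_k$. If $d\mu_k\le1$, then $1/\mu_k\le2z(\mu_k)\le2M_k$. Otherwise $1/\mu_k\le d\le2A_k$. So whenever $M_k>A_k$ we have $M_k-A_k\le\sqrt{18}\,DM_k$. In all cases,
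\begin{equation}\label{eq:scale}
(1-5D)M_k\le A_k,\qquad\text{and in particular}\qquad M_k\le2A_k .
\end{equation}
By (\ref{eq:member}), $x-\bar x\one\in2P$, and so $|x\cdot s_t|\le4$.

Next put $y_i^\pm=x_i\pm\frac12r_i\operatorname{sign}s_t(i)$. Jensen's inequality gives $h_k(y_i^+)+h_k(y_i^-)\le2\E h_k(x_i+r_iU)$. Hence $\sum_ih_k(y_i^\pm)\le4A_k$, and both vectors lie in $4P$ after centering. Therefore
$$Q(s_t,0)^{1/2}\le\sum_ir_i|s_t(i)|=(y^+-y^-)\cdot s_t\le8 .$$

\paragraph{Geometry of blocks and links.}
Adding the optimality inequalities of two items gives $(w_l-w_i)(x_l-x_i)\ge0$. So $x$ is nondecreasing in the order of $w$. Consequently each $k$ is crossed by at most one link, and at most one block has items both in $\{x_i\le\theta_k\}$ and in $\{x_i>\theta_k\}$. By (\ref{eq:stable}),
\begin{equation}\label{eq:block}
0\le x_i-x_{i_b}\le r_{i_b}/4,\qquad 7/8\le r_i/r_{i_b}\le9/8\qquad(i\in B_b).
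\end{equation}
Consider link $b$, and write $i=i_b$, $l=i_{b+1}$. By construction $\Delta_b>1/(40r_i)$. If $\Delta_b<1/(45r_l)$, then (\ref{eq:stable}) applied at $l$ would give $r_i\le9r_l/8$, and hence $\Delta_b<1/(40r_i)$. So
\begin{equation}\label{eq:link}
1/\Delta_b\le45\min\{r_i,r_l\}.
\end{equation}

Suppose that the link is thin, and let $k=k_b$. We claim that
\begin{equation}\label{eq:thin}
\theta_k-x_i>\frac{r_i}2,\qquad x_l-\theta_k>\frac{r_l}2,\qquad\mu_kZ_k<\frac15,\qquad x_l-x_i\ge\frac1{3\mu_k}.
\end{equation}
The first two hold because $c_{ik},c_{lk}\le Z_k<\min\{r_i,r_l\}/16$. The third holds because (\ref{eq:basic}) and (\ref{eq:link}) give $\mu_k\le\lambda_{j(l)}-\lambda_{j(i)}\le181\Delta_b$. It implies $d\mu_k>4$, by the formula for $z$.

For the fourth there are two cases. If $(x_i-r_i,x_i+r_i)$ contains no threshold other than $\theta_k$, then (\ref{eq:foc}) gives $r_i\ge4/\mu_k$, which suffices. If it contains another threshold, then $d/4\le r_i+\theta_k-x_i\le3(\theta_k-x_i)$, so $x_l-x_i\ge d/12\ge1/(3\mu_k)$.

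\paragraph{Part (ii).}
Let $\xi^0$ be $\xi$ with the negative values $\varphi_b$ of thin links replaced by zero. Every remaining flow has size at most $\varepsilon/\Delta_b$. So $|\xi_i^0|\le(8/7+90)\varepsilon r_i\le r_i/8$. It follows that
$$h_k(x_i+\xi_i^0)-h_k(x_i)-h_k'(x_i)\xi_i^0\le(r_i/8-|x_i-\theta_k|)_+\le c_{ik}/2 .$$
Since $\sum_i\xi_i^0=0$, we have $\sum_ih_k'(x_i)\xi_i^0=\sum_{i:x_i>\theta_k}\xi_i^0$. At most one link and one block contribute to this sum.

The link crossing $k$ contributes at most $p_b\le1000\varepsilon Z_k=Z_k/4$. If block $B_b$ is split by $\theta_k$, then (\ref{eq:block}) gives $|x_i-\theta_k|\le2r_i/7$, and hence $c_{ik}\ge r_{i_b}/10$, for all $i\in B_b$. So this block contributes at most $\varepsilon r_{i_b}|B_b|\le10\varepsilon Z_k\le Z_k/4$. Altogether,
$$\sum_ih_k(x_i+\xi_i^0)\le\sum_ih_k(x_i)+Z_k=M_k .$$

Now restore the omitted flows one at a time. Each moves an amount $q_b$ from coordinate $l=i_{b+1}$ to coordinate $i=i_b$. Flows already restored on adjacent links have only widened the difference between these coordinates. By (\ref{eq:thin}), that difference is at least
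$$x_l-x_i-(r_i+r_l)/8\ge\tfrac34(x_l-x_i)\ge1/(4\mu_{k_b})\ge q_b .$$
Such a transfer cannot increase the sum of a convex function over the coordinates. Hence $\sum_ih_k(x_i+\xi_i)\le M_k$ for all $k$. Now (\ref{eq:scale}) and (\ref{eq:member}) give $y\in P$.

\paragraph{Part (iii).}
We have $|\tilde\ell|\le2$, and $\E[\tilde\ell\mid\sigma,\varphi]$ equals $\xi\cdot s_t$ plus a constant. On a block with at least two items, $\sigma$ has mean zero and covariance $\chi_b(I-\one\one^{\top}/|B_b|)$. By independence, the differences in (\ref{eq:est}) have means $s_t(i_{b+1})-s_t(i_b)$ and $s_t(i)-s_t(i_b)$. This proves the first claim.

Write $\tilde s_t=u^1+u^2+u^3$. Here $u^1_i=\tilde s_t(i)-\tilde s_t(i_b)$ for $i\in B_b$. The vectors $u^2,u^3$ are constant on blocks and vanish on $B_1$. The vector $u^3$ carries the jumps along thin links, and $u^2$ carries the other jumps. We bound each $N(u^h)^2$ by $Q(u^h,v)$ for a suitable $v$.

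For $u^1$, take $v=0$. Since $|u^1_i|\le C/r_i$, we get $N(u^1)^2\le Cn$.

For $u^2$, let $\Gamma$ interpolate the points $(w_{i_b},u^2_{i_b})$ linearly, and extend it by constants. It is $(2/\varepsilon)$-Lipschitz. Take $v_j=\Gamma(\lambda_j)$. For $i\in B_b$, (\ref{eq:basic}) and (\ref{eq:block}) give $|w_{i_b}-\lambda_{j(i)}|\le3/r_i$. Hence $|u_i^2-v_{j(i)}|\le C/r_i$. Also $|v_{k+1}-v_k|\le C\mu_k$, and $\sum_k\mu_kZ_k\le3n$ by (\ref{eq:basic}). So $N(u^2)^2\le Cn$.

For $u^3$, note that for a thin link $b$ the items with $x_i\le\theta_{k_b}$ are exactly those of $B_1,\dots,B_b$, by (\ref{eq:block}) and (\ref{eq:thin}). Take $v_1=0$, and let $v$ jump only between $k_b$ and $k_b+1$ for thin $b$, by the jump of $u^3$ along link $b$. Then $v_{j(i)}=u^3_i$ for all $i$. Since $p_bq_b=\varepsilon^2Z_{k_b}/\mu_{k_b}$,
$$N(u^3)^2\le\frac4{\varepsilon^2}\sum_{b\text{ thin}}\frac{\varphi_b^2}{p_bq_b}.$$
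Each summand has mean $1$. It is at most $1/\gamma$, because $\gamma\le p_b/q_b=\mu_{k_b}Z_{k_b}<1$. The triangle inequality for $N$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:range}}

We use the identity $\E[U;\,U>1-2q]=q(1-q)$ for $q\in[0,1]$.

First we bound the initial potential. With $q=(n-k)/n$, we have $h_k(y)\ge(1_{U>1-2q}-q)(y-\theta_k)$. Hence $\E h_k(x+rU)\ge rk(n-k)/n^2$. Since $\sum_kk(n-k)/n^2\ge n/8$, initially $J_i(x,r)\le\ln r-rn/(8A)\le\ln(8A/n)$. Using $d\le2A_k$,
\begin{equation}\label{eq:init}
\Phi(0,\lambda^0)\le n\ln(8A/n)+\sum_k\big(1+\ln3+(1+\gamma)\ln A_k\big).
\end{equation}

Next let $Y_j=(1-\gamma)a_j+\rho U$ and $\omega_j=\Pr[Y_j>\theta_k]$. By (\ref{eq:theta}), $\sum_j\omega_j=n-k$. Therefore
$$\sum_j\E h_k(Y_j)=(1-\gamma)\sum_j\omega_ja_j+\rho\sum_j\omega_j(1-\omega_j)\le(1-\gamma/2)A_k .$$
To check the inequality, note that $\sum_j\omega_ja_j\le A_k$. If $\rho=\gamma A/(2n)$, the second term is at most $\rho\min\{k,n-k\}\le\gamma A_k/2$, by (\ref{eq:A}). If $\rho=d/4$, the supports of the $Y_j$ have disjoint interiors. Then at most one $\omega_j$ is fractional, and since their sum is an integer, none is.

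Evaluating each $J_i$ at $((1-\gamma)a_{\pi(i)},\rho)$ now gives
\begin{equation}\label{eq:final}
\Phi(w,\lambda)-(1-\gamma)w\cdot a_\pi\ge n\ln\rho+\sum_k\big(\gamma\mu_kA_k/2+\beta(\mu_k)\big).
\end{equation}
With $\nu=\mu_kA_k$, the $k$th summand equals
$$(1+\gamma)\ln A_k+\gamma\nu/2-\gamma\ln\nu+\ln(d/A_k+1/\nu).$$
We have $\gamma\ln\nu\le\gamma\nu/4+1$ and $-\ln(d/A_k+1/\nu)\le\gamma\nu/4+\ln\min\{A/d,4/\gamma\}$. So the right side of (\ref{eq:init}) exceeds that of (\ref{eq:final}) by at most
$$n\ln\min\{16/\gamma,\,32A/(nd)\}+(n-1)\big(C+\ln\min\{A/d,\,4/\gamma\}\big).$$
This is at most $CnL$, because $A/d\le2\kappa^2$ and $1/\gamma\le T/n^2$. \qed

\subsection{Proof of Lemma~\ref{lem:time}}\label{sec:time}

\paragraph{Preparation.}
Tabulate $\psi_\lambda$ and its antiderivative at the thresholds. For item $i$, let $V(y)=\psi_\lambda(y)-w_iy$ and $I_\omega=\{V\le\omega\}$. After an integration by parts, (\ref{eq:foc}) says that $[x_i-r_i,x_i+r_i]=I_\omega$ for a level $\omega>\min V$ with
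$$\int_{I_\omega}(\omega-V)-|I_\omega|=0 .$$
The left side is convex in $\omega$, is negative just above $\min V$, and tends to infinity. So it changes sign once. It can be evaluated in time $O(\log n)$, and it is quadratic between consecutive values $V(\theta_k)$. These values form two sorted lists, one on each side of the minimum of $V$. Binary search in the two lists, followed by solving a quadratic equation, finds $(x_i,r_i)$ in time $O(\log^2n)$.

As functions of $\theta_k$, the sums $\sum_ic_{ik}$ and $\sum_i(x_i-\theta_k)_+$ are piecewise quadratic with $O(n)$ pieces. So sorting and sweeping gives $Z,M,g,H$, the blocks and the links in time $O(n\log n)$. The thresholds are found once, in the same way. Computing $H^{-1}g$ and $\Lambda u$ takes two tridiagonal solves, in time $O(n)$.

\paragraph{Sorting.}
Within a batch, each $y_i$ takes at most $12$ values: three choices of $\sigma_i$, and two for each of at most two incident links. Sort all these candidates during preparation, labelled by item and choice. At each step, draw $\sigma,\varphi$ and scan the list for the candidates that occurred. This sorts $y$ in time $O(n)$. Computing (\ref{eq:est}) also takes time $O(n)$.

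\paragraph{Rounding.}
Rename the items so that $y_1\le\dots\le y_n$. Start with the identity permutation $\pi$ and the vector $y^0=a$. We maintain $\E a_\pi=y^0$, and we maintain that every prefix sum of $y^0$ is at most that of $y$, with equal totals. This holds initially by Rado's theorem.

While $y^0\ne y$, let $i$ be the first index with $y^0_i<y_i$, and $l$ the first with $y^0_l>y_l$. The invariant gives $i<l$, so $y_i^0<y_i\le y_l<y_l^0$. Put $\delta=\min\{y_i-y^0_i,\,y^0_l-y_l\}$. Swap $\pi(i)$ and $\pi(l)$ with probability $\delta/(y^0_l-y^0_i)$, independently of earlier swaps. Then move $\delta$ from $y^0_l$ to $y^0_i$.

The invariants persist, because all coordinates before $l$ still satisfy $y^0_j\le y_j$. Each iteration fixes a coordinate for good, and $i,l$ only move forward. So rounding takes time $O(n)$. \qed

\section{A Matching Lower Bound for Regular Weights}

Call the weights \emph{$K$-regular} if $d>0$ and there is a window of at least $n/K$ consecutive positions in which the largest gap between neighbors is at most $K$ times the smallest. The weights $j^\alpha$ (for fixed $\alpha\ne0$), $\log j$ and $1/\log(1+j)$ are $O(1)$-regular, using the window $j\ge n/2$. They also have $\kappa\le n^{O(1)}$. So for these weights the next bound matches Theorem~\ref{thm:main}.

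\begin{thm}\label{thm:lower}
For each $K\ge1$ there are $c_K>0$ and $n_K$ with the following property. If the weights are $K$-regular, $n\ge n_K$ and $T\ge\kappa^{21}$, then every player has regret at least $c_Kn\sqrt{T\ln n}$ on some fixed loss sequence.
\end{thm}

\begin{proof}
Scale so that $\|a\|_2=1$. Then $\max_j|a_j|\ge n^{-1/2}$ and $1/2\le1/d\le\kappa\sqrt n$. Shrink the window to a size $n_0\ge n/(2K)$ that is a power of two. Its gaps lie in $[d_0,Kd_0]$ for some $d_0\ge d$. We use $p=\lfloor\frac12\log_2n_0\rfloor$ epochs of length $T_0=\lfloor T/p\rfloor$, with zero loss on any remaining steps.

\paragraph{One epoch.}
The epochs have scales $m=2^p,2^{p-1},\dots,2$. At scale $m$, the window is cut into groups of $m$ consecutive positions, and every other position is a group by itself. Each group is assigned as many items as it has positions, arbitrarily in the first epoch. Call $\pi$ \emph{consistent} if it respects this assignment.

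Let $v_i$ be the average of $a$ over the group of item $i$. For consistent $\pi$ and large $n$,
$$a_\pi\cdot v=\|v\|_2^2=1-\|a_\pi-v\|_2^2\ge1-n_0(Kd_0m)^2\ge1/2 ,$$
since $m^2\le n_0$ and $1\ge d_0^2n_0(n_0^2-1)/12$. Consistent permutations maximize $a_\pi\cdot v$. An inconsistent one inverts two items from different groups, and swapping them shows that $a_\pi\cdot v\le\|v\|_2^2-d^2$.

Pair up the items inside each group of the window. Let $\sigma$ give opposite signs to the two items of each pair, independently and uniformly, and let it vanish on all other items. The next epoch assigns the items of sign $+1$ to the lower half of their group, and the rest to the upper half. Let all $\zeta_{t,i}$ be independent, with density $\frac{15}{16}(1-\zeta^2)^2$ on $[-1,1]$. The adversary plays the following vector, minus its mean:
$$s_t=\tfrac14\Big((\zeta_{t,0}-1)v+n^{-1/2}(\zeta_{t,1},\dots,\zeta_{t,n})+\epsilon\sigma\Big),\qquad\epsilon=\frac c{K^2d_0m\sqrt{T_0}}.$$
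Here $c\le1$ is a small universal constant. For large $n$, our assumption on $T$ gives $\epsilon\sqrt n\le d^2/4\le1$. So all losses lie in $[-1,1]$.

Define the \emph{gap} of a permutation as its mean loss, given $\sigma$, minus the smallest mean loss. Consistent permutations have gap at most $\epsilon\sqrt n/2\le d^2/8$. Inconsistent ones have gap at least $d^2/8$. Those consistent with the next assignment have gap zero.

Let $R=\lceil4\epsilon\sqrt n\,T_0/d^2\rceil$. Modify the player so that, after $R$ inconsistent plays, it plays a fixed consistent permutation for the rest of the epoch. This at most doubles its total gap.

\paragraph{Information.}
Consider two sign vectors that differ on one pair $\{i,l\}$. For a given action, the observations differ by a shift of $\frac\epsilon2|a_{\pi(i)}-a_{\pi(l)}|$. The square root of the noise density is Lipschitz. So shifting one $\zeta$ by $\delta$ gives squared Hellinger distance at most $C\delta^2$, and further independent noise cannot increase this.

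A consistent play has shift at most $\epsilon Kd_0m/2$, and $\zeta_{t,0}$ enters with coefficient at least $1/8$. An inconsistent play has shift at most $\epsilon$, and some $\zeta_{t,j}$ enters with coefficient of size at least $1/(4n)$.

If the conditional squared Hellinger distances sum to at most $\delta$ along every history, then the squared distance between the transcripts is at most $\delta$. This follows by backward induction on the Hellinger affinity. For the modified player we may take
$$\delta=C\big(T_0(\epsilon Kd_0m)^2+R\epsilon^2n^2\big)\le C\big(c^2/K^2+\kappa^{10}/\sqrt{T_0}\big).$$
For small $c$ and large $n$, the total variation distance is therefore at most $1/(4K)$.

\paragraph{Regret.}
In counting gaps, replace each inconsistent play by a fixed consistent one. This only lowers the total. The gap of a consistent $\pi$ is at least
$$\frac\epsilon4\sum_{\text{pairs }\{i,l\}}\Big(\sigma_i(a_{\pi(i)}-a_{\pi(l)})+\frac{d_0m}2\Big).$$
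Since $|a_{\pi(i)}-a_{\pi(l)}|\le Kd_0m$, the total variation bound shows that each summand has expectation at least $d_0m/4$. So the original player has expected total gap at least $T_0\epsilon n_0d_0m/64=cn_0\sqrt{T_0}/(64K^2)$ in the epoch.

Fix a $\sigma$ that attains this bound. Then pass to the next epoch, treating the earlier history as part of the player's coins. The permutation given by the final assignment has gap zero in every epoch. The expected regret against it is at least $pcn_0\sqrt{T_0}/(64K^2)\ge c_Kn\sqrt{T\ln n}$. Some realization of the noise attains this bound.
\end{proof}

\section{Future Work}

Theorem~\ref{thm:main} bounds the expected regret against each fixed permutation. We do not know whether linear time also allows an optimal high-probability bound against adaptive adversaries. A second question concerns weights with many ties. There one would like regret $O(\sqrt{nT\log\mathcal N})$ in linear time, where $\mathcal N$ is the number of distinct rearrangements of the weights.

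\appendix
\section{Derivation of (\ref{eq:oned})}\label{sec:app}

By definition, $W_k$ is the expectation of $|\tilde Y-\theta_k|$ over the event that $\theta_k$ separates $U$ from $\tilde Y$. Suppose $|\theta_k|<1$. Put $b_k=\tilde x+(\tilde r-1)\theta_k$, so that $\tilde Y-\theta_k=b_k+\tilde r(U-\theta_k)$. Integrating on the side of $\theta_k$ opposite to the sign of $b_k$ gives
\begin{equation}\label{eq:Wk}
W_k\ge\frac12\int_0^{1-|\theta_k|}(|b_k|-\tilde r\nu)_+\,d\nu\ge\frac{|b_k|}4\min\Big\{\frac{|b_k|}{\tilde r},\,1-|\theta_k|\Big\}.
\end{equation}

\paragraph{The first inequality.}
If $\tau=|\tilde r-1|$, then
$$W\ge\tilde r-1-\ln\tilde r=\int_0^{\tilde r-1}\frac\nu{1+\nu}\,d\nu\ge\frac{\tau^2}{2(1+\tau)}.$$
Otherwise $|\tilde x|=2\tau$, so $|b_k|\ge\tau$ and $\tilde r\le1+\tau$. Since $1-|\theta_k|\ge(1-\theta_k^2)/2$, (\ref{eq:Wk}) gives
$$W_k\ge\frac{(1-\theta_k^2)_+}4\cdot\frac{\tau^2}{2(1+\tau)}.$$
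Multiply by $\mu_k$, sum over $k$, and use (\ref{eq:foc}).

\paragraph{The second inequality.}
By reflection, assume $\theta_k\ge0$. Then $\tilde c_k-c_k=W_k+\E[\tilde Y-U;\,U>\theta_k]$. The last term vanishes if $\theta_k\ge1$. Otherwise $\sqrt{c_k}=(1-\theta_k)/2$, and that term equals $b_k\sqrt{c_k}+(\tilde r-1)c_k$. By (\ref{eq:Wk}), either $|b_k|\sqrt{c_k}\le2W_k$, or
$$|b_k|\sqrt{c_k}\le2\sqrt{W_kc_k(1+\tau)}\le2\sqrt{W_kc_k}+W_k+\tau c_k .$$
In both cases $|\tilde c_k-c_k|\le3W_k+2\sqrt{W_kc_k}+2\tau c_k$.

\end{document}
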